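# Atrium: SINR-driven Spectrum Distribution in Planar Environments with Walls

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximation guarantees for spectrum distribution under the SINR model rely on a pathloss that behaves like a power of distance. Walls destroy this property, and with unrestricted gains the problem is as hard as maximum independent set. We show that planarity can take the place of the power law. Suppose that interference, relative to each node's tolerance, is symmetric and is a decreasing log-convex function of the gap between nodes in a planar shortest-path metric. This allows any number of walls and obstacles, with any losses. We present Atrium, a polynomial-time algorithm that reads only the interference matrix and comes within a large absolute constant of the optimal spectrum utilization. For any nondecreasing concave utility on $K$ nodes, it loses a factor $O(\log K)$ in spectrum usage, up to rounding.

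We also treat a symmetric planar version of the dominant path model, with bounded turning loss, pathloss exponent and number of stations per node. There the bounds grow by a factor $O(\log^3\Delta)$, where $\Delta$ is the ratio between the longest and shortest signal paths. A polylogarithmic dependence on $\Delta$ is necessary unless P = NP. The main tool is a new inequality that bounds the interference between two sets of nodes by the interference inside them.

## 1. INTRODUCTION

Spectrum is shared in buildings and cities, where two nearby access points may be isolated from each other and two distant ones may conflict. Can spectrum be distributed with a provable guarantee in such places, when interference accumulates over the whole network?

Cao, Yang, Zhou, Zhang and Zheng [1] settled two extreme cases. Their algorithm Optimus replaces the SINR conditions by linear constraints and loses a constant factor under geometric propagation. Under arbitrary propagation, they show that no constant factor is possible unless P = NP. Their experiments on terrain data and on an urban WiFi network lie between these cases, where neither result says what to expect.

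Later work measured the irregularity of an environment by its *metricity* $\zeta$. The resulting guarantee is $O(3^\zeta)$ [2], or polynomial in $\zeta$ if two dimension parameters are also bounded [3]. Walls can make all of these parameters unbounded. One hall surrounded by shielded rooms already makes the guarantees trivial (Section 3).

We use a property that survives the addition of walls: signals travel in a plane, so their paths must cross. From this we derive a new constraint transformation and an algorithm, *Atrium*. For symmetric interference it has the following guarantees.

- **Constant bound with arbitrary walls.** If interference is a decreasing log-convex function of the gap in a planar metric, Atrium approximates spectrum utilization within an absolute constant. The constant does not depend on the network, the walls or the decay law. With a 3 dB noise margin, the bound also holds against an optimum that uses power control.
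- **General objectives.** In the same setting, every nondecreasing concave utility is optimized with an $O(\log K)$ loss in spectrum usage, up to rounding.
- **Dominant path propagation.** If spreading, wall and turning losses are separate terms, the utilization bound is $O(\log^3\Delta)$. This assumes bounded turning loss, exponent and number of stations per node. A bound of $O((\log\Delta)^{1/2-\epsilon})$ is NP-hard to achieve.
- **No map.** Atrium needs the interference matrix and upper bounds on two model parameters. It does not need the floor plan, the node positions or the decay law.

To our knowledge, these are the first nontrivial worst-case SINR guarantees that hold uniformly over the number and strength of walls. The constants in our proofs are very large, and we make no experimental claims. In free space the bound of [1] is better.

## 2. PRELIMINARIES

We use the problem formulation of [1]. There are $K\ge2$ nodes and $M$ identical bands. Node $j$ has power $P_j$ and causes interference $I_{j,i}=P_j/Q_{j,i}$ at node $i$, where $Q_{j,i}$ is the worst-case pathloss. Node $i$ tolerates interference $I_i^{max}=P_i/(\beta Q_{i,i})-N>0$, where $\beta\ge1$ is the SINR threshold and $N$ is the noise.

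**Definition 1.** A set $S$ of nodes is *feasible* if $\sum_{j\in S\setminus\{i\}}I_{j,i}\le I_i^{max}$ for all $i\in S$. An allocation is *successful* if the users of each band form a feasible set. Its volume vector $\mathbf V$, which counts the bands of each node, is then *achievable*. The goal is to maximize a utility $\mathbb U(\mathbf V)$, such as the *utilization* $\sum_iV_i$.

Put $a_{ij}=\min\{1,I_{j,i}/I_i^{max}\}$ and $a_{ii}=0$. **Throughout the paper, $a$ is symmetric.** For vectors $x,y\ge0$, write

$$x(A)=\sum_{i\in A}x_i,\qquad |x|=\sum_ix_i,\qquad E(x,y)=\sum_{i,j}a_{ij}x_iy_j,\qquad E(x)=E(x,x).$$

We identify sets with their indicator vectors, and $x_A$ is the restriction of $x$ to $A$. The *load* on $i$ from $x$ is $\sum_ja_{ij}x_j$. In a feasible set all members have load at most 1. A set whose members all have load below 1 is feasible.

**Definition 2.** A *terrain* is a finite connected planar multigraph with nonnegative edge lengths. Each pair of edges at a vertex has a *turn cost* in $[0,\delta]$, where $\delta>0$. The length of a simple path is the sum of its edge lengths and turn costs, and $d$ denotes the least length of a path.

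For vertex sets $X,X'$ and a vertex $p$,

$$d(X,X')\le d(X,p)+d(p,X')+\delta. \tag{1}$$

If $p$ lies on a shortest path from $X$ to $X'$, then

$$d(X,p)+d(p,X')\le d(X,X'). \tag{2}$$

**Definition 3.** A *decay law* is a continuous, strictly decreasing, log-convex function $f:[0,\infty)\to(0,1]$ with $f(0)=1$. A *terminal* is a vertex $v$ of a terrain together with a real radius $r$. The *gap* between two terminals is $\max\{0,d(v,v')-r-r'\}$.

Give each node one or two terminals, and let $g_{ij}$ be the least gap between a terminal of $i$ and a terminal of $j$. The matrix $(f(g_{ij}))_{i\ne j}$ is a *layer*. It has *parameter* $\Gamma\ge2$ if $f(\delta)\ge1/\Gamma$.

**Definition 4.** The matrix $a$ is *$(\Gamma,L)$-planar* if there are layers $a^{(1)},\dots,a^{(L)}$ with parameter $\Gamma$ such that, for all $i\ne j$,

$$\max_t a^{(t)}_{ij}\le a_{ij}\le\Gamma\max_t a^{(t)}_{ij}.$$

Thus $\Gamma$ bounds the loss in one turn and the deviation from the model. It places no bound on wall losses. Without turn costs we may take $\delta$ arbitrarily small, so every layer has parameter 2.

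**Model 1: equal cells.** Let $d$ be a planar path metric without turn costs, in which obstacles force detours and walls add length. The gain $\gamma(d)$ is continuous, log-convex and strictly decreasing to 0. Examples are $d^{-\alpha}$, $e^{-cd}$ and their product. All nodes have power $P$ and cover a ball of radius $\varrho$, so $I_{j,i}=P\gamma(d(v_i,v_j)-\varrho)$ when $v_j$ is outside the cell of $i$. Define $D$ by $P\gamma(D)=I^{max}$. Then $a$ is a layer with radii $(D+\varrho)/2$ and $f(u)=\gamma(D+u)/\gamma(D)$. Hence it is $(2,1)$-planar.

**Model 2: additive losses and arbitrary cells.** Let $d$ be as in Model 1 and let the gain be $e^{-d}$, so that losses add in dB. Node $i$ covers a ball of any radius $\varrho_i$. Power is linear as in [1], meaning $P_i=Pe^{\varrho_i}$. Then

$$a_{ij}=\min\{1,(P/I^{max})\,e^{\varrho_i+\varrho_j-d(v_i,v_j)}\}.$$

This is a layer with $f(u)=e^{-u}$, so $a$ is again $(2,1)$-planar.

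**Model 3: dominant paths.** Following [4, 5], a path of physical length $\ell$ has pathloss $\ell^\alpha e^w$, where $\alpha\ge1$ and $w$ is the sum of its wall and turning losses. The best path determines the gain. In our version the paths run in a planar graph, and a signal may turn at any vertex at cost at most $\delta$. Each node has at most $k$ stations, and $Q_{j,i}$ is the least pathloss between a station of $j$ and one of $i$. We require $P_iI_i^{max}$ to be the same for all nodes. This holds for equal powers and tolerances, and for square-root power without noise.

Let $\Delta\ge2$ bound the ratio between the lengths of best paths joining different nodes. We use the parametric reduction of [5]. For every $\mu>0$,

$$(e\mu/\alpha)^\alpha e^{-\mu\ell}\le\ell^{-\alpha},$$

and the two sides are within a factor $e$ when $1\le\mu\ell/\alpha\le1+1/\alpha$. A geometric sequence of $O(\alpha\log\Delta)$ values of $\mu$ therefore suffices. Each value, together with each pair of station indices, gives a layer with path lengths $w+\mu\ell$ and $f(u)=e^{-u}$. Powers and constant factors go into the radii. So $a$ is $(\Gamma,L)$-planar with $\Gamma=e^{\max\{1,\delta\}}$ and $L=O(k^2\alpha\log\Delta)$.

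## 3. A CASE FOR A NEW TRANSFORMATION

Optimus imposes one constraint per node:

$$V_i+\sum_ja_{ij}V_j\le M. \tag{3}$$

Its analysis shows that, in free space, a feasible set puts a bounded load on every node, including the silent ones. Two examples show what changes indoors.

In the first, one node stands in a hall and $K-1$ nodes stand in rooms around it. The terrain is a star with edges of length $\ln(2K)$, and $I_{j,i}/I^{max}=4Ke^{-d}$. This ratio is 2 between the hall and a room, and $1/K$ between two rooms. The rooms can share every band, for utilization $(K-1)M$. Constraint (3) at the hall allows only $M$. The metricity is $\log_2(2K)$ and the independence dimension of [3] is $K-1$, so the bounds of [2, 3] give nothing.

In the second, the hall is empty and the walls are thinner, so that $a_{ij}=1/\sqrt K$ for all pairs of rooms. Every pair interferes weakly, yet only $O(\sqrt K)$ nodes can share a band. Constraints on strongly interfering pairs do not see this.

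The examples suggest two design principles.

- *Constrain blocked nodes as a group.* A set of nodes may put a very large load on others. What can be bounded is the spectrum usage of all the heavily loaded nodes together.
- *Charge interference at the points it passes through.* Suppose two sets produce fields of strength $U$ and $U'$ in a hall. Their mutual interference through the hall is $UU'\le(U^2+U'^2)/2$, and the squares represent interference inside each set.

The second principle is hard to apply because halls can be nested at many scales, and a pair of nodes may be charged at many of them. We use planarity to prevent this repeated charging.

## 4. ATRIUM

### 4.1 The Linearized Interference Constraints

Let $C$ be the absolute constant of Lemma 4 below, and set

$$\kappa=CL\Gamma^{40},\qquad \Lambda=16\kappa^2,\qquad \chi=\lfloor\Gamma^{17}\rfloor+1.$$

Let $H$ be the graph that joins $i$ and $j$ when $a_{ij}\ge\Gamma^{-17}$. Let $\Theta$ be the Lovász theta body of the complement of $H$. We use three facts about this convex set [6]:

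- It contains the indicator vector of every clique of $H$.
- Each $u\in\Theta$ is nonnegative and satisfies $u(S)\le1$ for every independent set $S$ of $H$.
- Linear functions can be maximized over it, to any given precision, in polynomial time.

A *probe* is a vector $y\ge0$ that gives weight at most 2 to every clique of $H$ and load at most $\Lambda$ to every node in its support. It *blocks* the set

$$B(y)=\Big\{i:\ y_i=0,\ \sum_ja_{ij}y_j\ge\Lambda/2\Big\}.$$

Atrium uses the following linear constraints on a scaled volume vector $x\ge0$:

$$u\cdot x\le1\quad\text{for all }u\in\Theta,\qquad\qquad x(B(y))\le4\kappa|y|\quad\text{for all probes }y. \tag{4}$$

There are infinitely many constraints, so they are generated as needed. Put

$$G=\lceil(4\kappa+1)\ln(2K^2)\rceil+2,\qquad \eta=\frac{M}{4G(\Lambda+1)}.$$

**Theorem 1.** *Let $a$ be any symmetric interference matrix. Given $x\ge0$, one can find either a constraint of (4) that $x$ violates, or a successful allocation with volumes $\lfloor\eta x_i\rfloor$. The time is polynomial in the input size and $M$.*

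**PROOF.** We divide the nodes into groups with Algorithm 1 and give each group its own bands. The two lemmas below are proved in the Appendix. The second is Theorem 1 of [1], with slack added to bound the running time.

---

**Algorithm 1** Group Extraction

1. Approximately maximize $u\cdot x$ over $\Theta$. Either return a violated constraint, or certify that every clique of $H$ has weight at most 2.
2. Output the nodes with $x_i<1/K$ as one group. Let $W$ be the remaining nodes.
3. If $W$ is empty, stop. Otherwise set $A=\emptyset$.
4. While possible, add to $A$ a node of $W\setminus A$ whose load from $x_A$ is below $\Lambda/2$, or remove from $A$ a node whose load from $x_A$ exceeds $\Lambda$.
5. If $x(W\setminus A)>4\kappa\,x(A)$, return the constraint of the probe $x_A$.
6. Output $A$ as a group, remove it from $W$, and go to line 3.

---

**Lemma 1.** *Algorithm 1 runs in polynomial time. It returns a violated constraint, or a partition into at most $G$ groups $A$ such that each $x_A$ is a probe. In the latter case some group has $x(A)\ge|x|/(4\kappa+2)$.*

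**Lemma 2.** *Let $V_i\ge0$ be integers with $V_i+2\sum_ja_{ij}V_j\le M'$ whenever $V_i>0$. Then $\mathbf V$ can be achieved on $M'$ bands in time polynomial in $K$ and $M'$.*

If $M<G$, all the volumes $V_i=\lfloor\eta x_i\rfloor$ are zero. Otherwise give each group $M'=\lfloor M/G\rfloor$ bands. Within a group, each node with $V_i>0$ satisfies

$$V_i+2\sum_ja_{ij}V_j\le\eta(2+2\Lambda)=\frac{M}{2G}\le M',$$

so Lemma 2 applies. □

### 4.2 The New Optimization Problem

Let $\mathcal R$ be the set of nonnegative solutions of (4). Let $\mathbb U$ be nondecreasing and concave, with values and supergradients available at positive vectors. This includes utilization, revenue at fixed unit prices, proportional fairness and max-min fairness. We search for a large value of $\mathbb U(\eta x)$ over $\mathcal R$ with the ellipsoid method [6].

Start with a ball containing $[0,1]^K$. At each center $x$, make one of three cuts.

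- If some $x_i\le0$, keep the half-space $\{z:z_i\ge x_i\}$.
- Otherwise run Algorithm 1. If it returns a violated constraint, cut with that constraint.
- If it returns groups, *record* $x$ and cut with a supergradient of $x\mapsto\mathbb U(\eta x)$. If this supergradient is zero, stop.

Stop also when the ellipsoid has volume below $(2K)^{-K}$. This takes polynomially many cuts.

### 4.3 Putting it All Together

- Step 1) Compute $a$ and $H$ from the interference values.
- Step 2) Run the search of Section 4.2 and take the recorded point $x$ of highest utility.
- Step 3) For a general utility, allocate $\lfloor\eta x\rfloor$ by Theorem 1. For utilization, round the heaviest group to one feasible set and give this set all $M$ bands.

The rounding works as follows. Let $y=x_A$ for the heaviest group $A$. Put each node $i$ in a set $T$ independently with probability $y_i/(2\Lambda)$. Since $E(y)\le\Lambda|y|$, the expectation of $|T|-E(T)$ is at least $|y|/(4\Lambda)$. The method of conditional expectations finds a set attaining this value. At most $E(T)$ members have load 1 or more. Removing them leaves a feasible set of size at least

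$$\frac{|x|}{4\Lambda(4\kappa+2)}. \tag{5}$$

## 5. PERFORMANCE BOUNDS

Atrium's allocations are successful for every symmetric matrix. Planarity is needed only to compare them with the optimum.

**Planar Signal Propagation.** Our main result is the following.

**Theorem 2.** *Let $a$ be symmetric and $(\Gamma,L)$-planar. There is a factor $\xi=\Gamma^{O(1)}L^3$, with an absolute constant in the exponent, for which the following hold.*

*(i) For every $M\ge1$, Atrium achieves at least a $1/\xi$ fraction of the optimal utilization.*

*(ii) For every utility as in Section 4.2, Atrium achieves volumes $\lfloor\tilde{\mathbf V}\rfloor$, where $\mathbb U(\tilde{\mathbf V})\ge\mathbb U\big(\mathbf V/(\xi\log K)\big)$ for all achievable $\mathbf V$.*

*In Models 1 and 2, $\xi$ is an absolute constant. In Model 3, $\xi=e^{O(1+\delta)}(k^2\alpha\log\Delta)^3$.*

**PROOF.** We first show that the new constraints are necessary.

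**Lemma 3.** *The region $\mathcal R$ contains every unit vector. It also contains $\mathbf V/(\chi M)$ for every achievable $\mathbf V$.*

This rests on the following interference inequality, proved in the Appendix.

**Lemma 4.** *There is an absolute constant $C\ge1$ with the following property. Let $a$ be $(\Gamma,L)$-planar, and let $y$ be a probe with any load bound $\Lambda\ge1$. Let $S$ be feasible, independent in $H$, and disjoint from the support of $y$. Then*

$$E(S,y)\le CL\Gamma^{40}\big(\Lambda|y|+\sqrt\Lambda\,|S|\big).$$

To derive Lemma 3, let $S$ be feasible and independent in $H$. Its indicator vector satisfies the first family in (4). Given a probe $y$, apply Lemma 4 to $S'=S\cap B(y)$. Since $\kappa\sqrt\Lambda=\Lambda/4$,

$$\frac\Lambda2|S'|\le E(S',y)\le\kappa\Lambda|y|+\frac\Lambda4|S'|.$$

So $|S'|\le4\kappa|y|$, and $S$ lies in $\mathcal R$. In particular, singletons do.

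Any feasible set induces a subgraph of $H$ of maximum degree at most $\Gamma^{17}$. It therefore splits into $\chi$ feasible independent sets. Hence $\mathbf V/(\chi M)$ is an average of points of $\mathcal R$, which proves Lemma 3.

Now fix an achievable $\mathbf V$ and put $x^*=\mathbf V/(\chi M)$. The region $\mathcal R$ is convex and closed downwards. By Lemma 3 it contains the cube $x^*/2+[0,1/(2K)]^K$, which lies in $[0,1]^K$.

If the search stops at a zero supergradient, the last recorded point maximizes the utility. Otherwise the final ellipsoid is smaller than the cube, so some point $z$ of the cube was cut off. Only a supergradient cut can do this, and the point recorded at that cut has utility at least $\mathbb U(\eta z)$. In both cases, the point $x$ of Step 2 satisfies

$$\mathbb U(\eta x)\ge\mathbb U(\eta x^*/2)=\mathbb U\Big(\frac{\mathbf V}{8\chi G(\Lambda+1)}\Big).$$

The denominator is $O(\chi\kappa^3\log K)$. This proves (ii) with $\tilde{\mathbf V}=\eta x$.

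For (i), let $S^*$ be a largest feasible set. The optimal utilization is $M|S^*|$, and the same inequality gives $|x|\ge|S^*|/(2\chi)$. By (5), the approximation ratio is at most $8\chi\Lambda(4\kappa+2)=O(\chi\kappa^3)$. □

**Power Control.** Suppose that $N\le I_i^{max}$ for all $i$, which is a 3 dB noise margin. Let $S$ be feasible under some other powers $p_iP_i$. Then $\sum_{j\in S}a_{ij}p_j/p_i\le2$ for each $i\in S$. Summing over $i$ and using $p_i/p_j+p_j/p_i\ge2$ gives $E(S)\le2|S|$.

Sample $S$ at rate $1/4$ and remove the overloaded nodes as in Section 4.3. This yields a set of size at least $|S|/8$ that is feasible under the original powers. So part (i) holds with factor $8\xi$ against an optimum that chooses powers freely on each band.

**Limits of the Planar Model.** Neither parameter can be removed from Theorem 2.

**Theorem 3.** *Let $\epsilon>0$. Unless P = NP, no polynomial-time algorithm approximates utilization within*

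*(a) $O(\Gamma^{1-\epsilon})$ on all $(\Gamma,1)$-planar instances, or*

*(b) $O((\log\Delta)^{1/2-\epsilon})$ in Model 3, even with $k=1$, $\alpha=2$ and no turn costs.*

**PROOF.** Maximum independent set in a graph on $K$ vertices is NP-hard to approximate within $K^{1-\epsilon}$ for every $\epsilon>0$ [7]. Take such a graph, without isolated vertices. We make $I_{j,i}/I_i^{max}$ equal to 2 on its edges and at most $1/K$ on its non-edges. The feasible sets are then exactly its independent sets.

For (a), put the nodes at the leaves of a star with unit edges, and let $I_{j,i}/I_i^{max}=2e^{2-d}$. The turn from $i$ to $j$ costs 0 if they are adjacent and $\ln(2K)$ otherwise. This is a layer with $\Gamma=2K$.

For (b), number the graph's edges $1,\dots,n$. For edge $t=\{i,j\}$, join both $v_i$ and $v_j$ to a common hub by corridors of length $(8K)^t$ and wall loss $(n-t)\ln(8K)$. The result is a star with parallel edges. A path along two corridors with the same number has pathloss $4(8K)^{2n}$. Any other path between nodes has pathloss at least $(8K)^{2n+1}$. Set $P/I^{max}=8(8K)^{2n}$. Since $\log\Delta=O(K^2\log K)$, the claim follows. □

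## 6. RELATED WORK

The closest work falls into three groups.

First, for pathloss $d^\alpha$, a largest feasible set of links can be approximated within a constant in the plane [8], in general metrics [9], and with power control [10]. Linear relaxations handle weighted objectives [1, 11] and auctions [12]. Several of these results cover directed links, which ours do not. Their constants, however, depend on the exponent or on Euclidean angles. Lemma 4 replaces the pointwise load bound of [1], which fails in the first example of Section 3.

Second, several papers go beyond geometric pathloss. Gudmundsdottir et al. [2] and Bodlaender and Halldórsson [3] transfer metric results to arbitrary gains through the metricity, and [3] shows that an exponential dependence on it is needed in general. Theorem 2 removes this dependence for symmetric planar interference. Halldórsson and Tonoyan [13] obtain constant factors under random shadowing of a power law, whereas our walls may be placed adversarially. The dominant path model is due to Wölfle and Landstorfer and was validated by Plets et al. [4]. Applegate et al. [5] showed how to compute its gains, and the decomposition in Model 3 is their idea.

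Third, we borrow from combinatorial geometry. Lemma 5 adapts the sampling argument of Clarkson and Shor [14], in the weighted form that Chan and Har-Peled [15] used for pseudo-disks. That argument handles one interference level at a time. Our new step is the hub removal of Lemma 6, which combines all levels at constant cost.

The resulting inequality resembles Cauchy–Schwarz for the kernel $e^{-d}$. This kernel is positive definite on subsets of $L_1$, but not on all planar metrics [16]. The recently announced constant-distortion embedding of planar metrics into $L_1$ [17] does not directly help, because distorting $d$ changes $e^{-d}$ by an unbounded factor.

## 7. CONCLUSION AND FUTURE WORK

For symmetric interference that decays log-convexly in a planar metric, spectrum utilization can be approximated within a constant, whatever the walls. In the planar dominant path model with bounded turning loss, exponent and number of stations, the best polynomial-time ratio is polylogarithmic in $\Delta$, unless P = NP.

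We do not know whether the factor $\log K$ for general utilities can be removed. It would also be useful to reduce the constants, to determine the exponent of $\log\Delta$, and to treat asymmetric interference.

## APPENDIX

### Proof of Lemma 1

After line 1, every $x_i\le2$. In line 4, consider the potential $\frac34\Lambda\,x(A)-\frac12E(x_A)$. It starts at zero and never exceeds $3\Lambda K/2$. Moving node $i$ raises it by more than $\Lambda x_i/4\ge\Lambda/(4K)$. So line 4 ends after at most $6K^2$ moves.

At that point $x_A$ is a probe and $W\setminus A\subseteq B(x_A)$. A constraint returned in line 5 is therefore violated. If none is returned, then $x(A)\ge x(W)/(4\kappa+1)$.

Initially $x(W)\le2K$, and $W$ is empty once $x(W)<1/K$. This gives at most $G$ groups. The group of line 2 has weight at most 1, so it also gives a probe. Either that group or the next one has weight at least $|x|/(4\kappa+2)$. □

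### Proof of Lemma 2

Give each node $i$ any $V_i$ bands. Suppose $i$ has load at least 1 on one of its bands. Its load summed over all bands is $s=\sum_ja_{ij}V_j\ge1$. There are at least $2s$ bands that it does not hold, so its load on one of them is at most $1/2$. Move $i$ to that band.

The sum over all bands of $E(\text{users of the band})$ falls by at least 1. It starts at no more than $K^2M'$, which bounds the number of moves. At the end, every node has load below 1 on each of its bands. □

### Proof of Lemma 4

We proceed in five steps.

**Step 1: Counting pairs of balls.** Fix $\sigma>0$. A *layout* is a terrain, possibly disconnected, whose edge lengths and turn costs are at most $\sigma$, together with a set of *sources*. Each source $k$ has a set $\Pi_k$ of vertices, called its *ports*. We require the graph to remain planar after adding, for all sources at once, a new vertex adjacent to the ports of each.

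Distances are measured without these new vertices, and (1) holds with $\sigma$ in place of $\delta$. Deleting vertices from a layout leaves a layout.

A *ball* consists of a source $k$ and a radius $\rho\ge0$. It *covers* a vertex $p$ if $d(\Pi_k,p)\le\rho+2\sigma$. Balls $(k,\rho)$ and $(l,\rho')$ *meet* if $d(\Pi_k,\Pi_l)\le\rho+\rho'$.

**Lemma 5.** *Give finitely many balls $D$ positive weights $w_D$. Suppose each vertex is covered by balls of total weight at most $h$. Then*

$$\sum_{D\text{ meets }D'}w_Dw_{D'}\le25h\sum_Dw_D,$$

*where the sum is over ordered pairs, including equal ones.*

**PROOF.** Discard balls with no ports, since they meet nothing. Each remaining ball has $w_D\le h$, so equal pairs contribute at most $h\sum w_D$.

For two distinct balls that meet, take a shortest path between their port sets. Split it at the last vertex for which the initial part has length at most the first radius. Call this vertex the *witness* of the pair. Each of the two halves has length at most $\sigma$ plus the radius of its ball.

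Sample the balls independently with probabilities $w_D/(2h)$. Keep a meeting pair if both balls are sampled and no third sampled ball covers its witness. This happens with probability at least $w_Dw_{D'}/(8h^2)$. Draw each kept pair as a curve from one source vertex, along its path, to the other source vertex.

We claim that two kept pairs on four distinct balls have disjoint curves. Suppose that halves from the two pairs share a vertex $p$. Take the half with the longer remaining length from $p$ to its witness. By (1), its ball reaches the other witness within its radius plus $2\sigma$, so the other pair was not kept. If the curves share a source vertex, the larger of the two balls at that source covers the other's witness, with the same contradiction.

The Hanani–Tutte theorem [18] implies that a graph is planar if it has a drawing in which edges without a common endpoint do not cross. A small perturbation of our curves gives such a drawing. The number of kept pairs is therefore at most three times the number of sampled balls.

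Taking expectations, the unordered pairs contribute at most $12h\sum w_D$. Doubling this and adding the equal pairs proves the lemma. □

**Step 2: Removing hubs.** Consider a layout whose sources are divided into two sets $S$ and $T$. Assume $d(\Pi_k,\Pi_l)>5\sigma$ for distinct sources. Fix $m\ge1$ and define

$$\psi_k(p)=me^{-d(\Pi_k,p)},\qquad b_{kl}=m^2e^{-d(\Pi_k,\Pi_l)}\quad(k\ne l),\qquad b_{kk}=0.$$

Define $F$ from $b$ as $E$ was defined from $a$. The *fields* of the two sets are $U_S=\sum_{k\in S}\psi_k$ and $U_T=\sum_{k\in T}\psi_k$. Let $\lambda$ be the largest value of either field at any vertex, and put $q=4000$.

**Lemma 6.** *If $\lambda\ge qm$, one can delete vertices so that $F(S)+F(T)$ falls by at least $e^{-\sigma}\lambda^2/4$, while $F(S,T)$ falls by at most $e^4q^5e^{32\sigma}\lambda^2$.*

**PROOF.** By symmetry, let $\lambda=U_S(c)$. For each $k\in S$ with $\psi_k(c)>0$, take a ball $D_k$ with radius and weight

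$$\rho_k=d(\Pi_k,c)+\sigma+1,\qquad w_k=\psi_k(c)\le m.$$

The weights sum to $\lambda$. Call a vertex *popular* if these balls cover it with weight at least $\lambda/50$. Put $R=5\sigma+1+\ln q$. Choose a maximal set $Z$ of popular vertices whose pairwise distances exceed $2R+5\sigma$.

We first show that $|Z|<q$. Otherwise choose $q$ vertices of $Z$. Make each the only port of a new source, and give that source a ball of radius $R$ and weight $\lambda/q$. Shrink each $D_k$ to radius $\max\{0,\rho_k+2\sigma-R\}$. At any vertex $p$, the covering weight has three parts.

- By (1), at most one new ball covers $p$. It has weight $\lambda/q$.
- By (1), at most one shrunken ball of radius zero covers $p$. It has weight at most $m\le\lambda/q$.
- If a shrunken ball of positive radius covers $p$, then $d(\Pi_k,p)\le d(\Pi_k,c)-\ln q$. Hence $w_k\le\psi_k(p)/q$, and these balls have total weight at most $\lambda/q$.

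The total weight of all balls is $2\lambda$, so Lemma 5 bounds the weight of meeting pairs by $150\lambda^2/q$. On the other hand, if $D_k$ covered a chosen vertex, then its shrunken ball meets the new ball at that vertex. Meeting pairs thus have weight at least $2\cdot\lambda\cdot\lambda/50=\lambda^2/25$. This is impossible for $q=4000$.

Return to the original balls, and delete every vertex within distance $2R+5\sigma$ of $Z$. By maximality, this deletes all popular vertices. Distances can only increase, so Lemma 5 applies in the new layout with $h=\lambda/50$. The pairs that still meet have weight at most $\lambda^2/2$. Equal pairs have weight at most $m\lambda\le\lambda^2/6$. So distinct pairs that do not meet have weight at least $\lambda^2/3$.

For each such pair, (1) gave $b_{kl}\ge e^{-\sigma}w_kw_l$ before the deletion. Afterwards,

$$b_{kl}<m^2e^{-\rho_k-\rho_l}=e^{-2\sigma-2}w_kw_l\le e^{-\sigma}w_kw_l/4.$$

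Therefore $F(S)$ falls by at least $e^{-\sigma}\lambda^2/4$, and $F(T)$ does not increase.

Finally, suppose $b_{ij}$ changes, with $i\in S$ and $j\in T$. Then a shortest path between their ports contained a vertex $p$ within distance $2R+5\sigma$ of some $z\in Z$. By (2) and (1), the values before the deletion satisfy

$$b_{ij}\le\psi_i(p)\psi_j(p)\le e^{4R+12\sigma}\psi_i(z)\psi_j(z).$$

Summing over $i$, $j$ and $z$ bounds the fall in $F(S,T)$ by $qe^{4R+12\sigma}\lambda^2=e^4q^5e^{32\sigma}\lambda^2$. □

**Step 3: Exponential decay.** Two operations on a terrain preserve all gaps. We may subdivide edges. We may also move a terminal to the end of a new pendant edge and add the length of that edge to its radius. In both cases the new turns cost zero. We can thus assume that edges are as short, and radii as large, as we need.

**Lemma 7.** *Let $S,T$ be disjoint sets of nodes, with $n=|S|+|T|$. Let each node have one terminal $(v_k,r_k)$ in a terrain with turn costs at most $\sigma>0$. Suppose all gaps exceed $12\sigma$ and $a_{kl}=e^{-g_{kl}}$. If each node has load at most $\Lambda\ge1$ from its own set, then*

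$$E(S,T)\le C_1e^{39\sigma}\big(E(S)+E(T)+\sqrt\Lambda\,n\big)$$

*for an absolute constant $C_1$.*

**PROOF.** Put $m=2e^\sigma\sqrt\Lambda$ and $r'_k=r_k-\ln m$. Assume that $r'_k\ge0$ and that edges have length at most $\sigma$.

The *core* of $k$ is the set of vertices within distance $r'_k$ of $v_k$. It is connected by (2). Let $\Pi_k$ be the set of vertices outside the core and adjacent to it. By (1), these are within distance $r'_k+2\sigma$ of $v_k$. If $p$ is in the core or port set of $k$, and $p'$ is in that of $l\ne k$, two more uses of (1) give

$$d(p,p')\ge g_{kl}+2\ln m-6\sigma>6\sigma.$$

So different nodes have disjoint cores and port sets.

Delete all cores. The result is a layout, since contracting the cores instead would give a planar graph. It satisfies the assumptions of Step 2, and

$$b_{kl}\le e^{6\sigma}a_{kl}\le1. \tag{6}$$

We next show that this layout retains half of $E(S,T)$. For $i\in S$ and $j\in T$, fix a shortest path from $v_i$ to $v_j$ in the original terrain.

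If the path meets no third core, it contains a path from $\Pi_i$ to $\Pi_j$ in the layout. That part has length at most $d(v_i,v_j)-r'_i-r'_j$, so $b_{ij}\ge a_{ij}$.

If it meets the core of a third node $k$, then (1) and (2) give $g_{ik}+g_{kj}\le g_{ij}-2\ln m+2\sigma$. Equivalently, $a_{ij}\le a_{ik}a_{kj}/(4\Lambda)$. Summing over the triples with $k\in S$ gives at most $E(S,T)/4$, because $\sum_{i\in S}a_{ik}\le\Lambda$. The same holds for $k\in T$. Hence

$$E(S,T)\le2F(S,T). \tag{7}$$

Apply Lemma 6 repeatedly until both fields are below $qm$ everywhere. The total fall in $F(S,T)$ is at most $4e^4q^5e^{33\sigma}$ times the initial value of $F(S)+F(T)$.

It remains to bound $F(S,T)$ in the final layout. Give each source balls of radius $\ln m+t\ln2$ and weight $2^{-t}$, for $t=0,1,\dots$ up to a sufficiently large integer. Their total weight is at most $2n$. Ball $t$ of source $k$ covers $p$ exactly when $2^{-t}\le e^{2\sigma}\psi_k(p)$. So each vertex is covered with weight at most $4e^{2\sigma}qm$.

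If $b_{ij}>0$, choose $t\ge0$ with $b_{ij}/2\le2^{-t}\le b_{ij}$, which is possible by (6). Ball 0 of $i$ meets ball $t$ of $j$, and the two ordered pairs have weight at least $b_{ij}$ together. By Lemma 5, the final value of $F(S,T)$ is at most $200qe^{2\sigma}mn$.

Adding the two bounds and using (6) and (7) proves the lemma. □

**Step 4: Log-convex decay.**

**Lemma 8.** *Let $S,T$ be disjoint sets of nodes with one terminal each, and let $n=|S|+|T|$. Let $a_{kl}=f(g_{kl})$ be a layer with parameter $\Gamma$ in which all gaps exceed $12\delta$. If each node has load at most $\Lambda\ge1$ from its own set, then*

$$E(S,T)\le7eC_1\Gamma^{39}\big(E(S)+E(T)+\sqrt\Lambda\,n\big).$$

**PROOF.** The function $\phi=-\ln f$ is concave and strictly increasing, with $\phi(0)=0$. At each $t\ge\delta$, choose a supporting line $\ell(u)=c+\mu u\ge\phi(u)$. It has $c\ge0$ and

$$0<\mu\le\phi(t)/t\le\phi(\delta)/\delta\le(\ln\Gamma)/\delta.$$

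The set $\{u\ge0:\ell(u)<\phi(u)+1\}$ is a relatively open interval containing $t$.

Choose a minimal family of these intervals covering all the gaps. Number them from left to right, with lines $\ell_s(u)=c_s+\mu_su$ and contact points $t_s$. Intervals $s$ and $s+2$ are disjoint, since otherwise interval $s+1$ would be redundant. So the affine function $\ell_{s+2}-\ell_s$ is at least 1 at $t_s$ and at most $-1$ at $t_{s+2}$. It is therefore at least 1 on $[0,t_s]$ and at most $-1$ on $[t_{s+2},\infty)$.

Fix a gap $g$. Split the indices $s$ by parity and by whether $t_s\le g$. In each of the four classes, the terms $e^{-\ell_s(g)}$ are at most $f(g)$ and decrease by a factor of at least $e$ at each step away from $g$. Also $c_{s+2}\ge c_s+1$. Therefore

$$\frac{f(g)}e\le\sum_se^{-\ell_s(g)}\le7f(g),\qquad\sum_se^{-c_s/2}\le6. \tag{8}$$

For each $s$, multiply all lengths, turn costs and radii by $\mu_s$. Lemma 7 applies to the matrix $e^{-\mu_sg_{kl}}$, with $\sigma=\mu_s\delta\le\ln\Gamma$ and load bound $e^{c_s}\Lambda$. Multiply its conclusion by $e^{-c_s}$, sum over $s$, and use (8). □

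**Step 5: From sets to probes.** We now prove Lemma 4. Fix a layer. Choose either the first or the second terminal for all nodes of $S$, and make a separate such choice for the support of $y$. Let $\tilde a\le a$ be the resulting one-terminal matrix, with form $\tilde E$. By Definition 4, $E(S,y)$ is at most $\Gamma$ times the sum of $\tilde E(S,y)$ over these $4L$ choices. It suffices to prove

$$\tilde E(S,y)=O\big(\Gamma^{39}(\Lambda|y|+\sqrt\Lambda\,|S|)\big). \tag{9}$$

Let $z$ be the sum of $y$ and the indicator vector of $S$, and consider only nodes in its support. Call two nodes *close* if their gap is at most $12\delta$. Regard the terrain as a layout with $\sigma=\delta$ and $\Pi_k=\{v_k\}$. Give node $k$ a ball of radius $r_k+6\delta$ and weight $z_k$. Two balls meet exactly when their nodes are close.

If two balls cover the same vertex, their gap is at most $17\delta$ by (1). Log-convexity gives $f(17\delta)\ge f(\delta)^{17}\ge\Gamma^{-17}$. The nodes whose balls cover a given vertex thus form a clique of $H$, and have weight at most 3.

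Lemma 5 now shows that, for every set $W$, the close pairs inside $W$ have weight at most $75z(W)$. This has two consequences. Close pairs contribute at most $75|z|$ to $\tilde E(S,y)$. Also, every nonempty $W$ contains a node whose close neighbors in $W$ have weight at most 75. Removing such nodes in turn and reversing the order, we get an ordering in which each node's close predecessors have weight at most 75.

Sample the nodes independently with probabilities $z_k/400$. Discard a sampled node if it has a sampled close predecessor. Also discard a sampled node of the support of $y$ if its load from the sampled nodes of that support exceeds $\Lambda$. Let $S'$ and $T'$ be the survivors in $S$ and in the support of $y$.

Take $i\in S$ and $j$ in the support of $y$ that are not close. Given that both are sampled, the union bound and Markov's inequality show that one is discarded with probability at most $(75+75+1)/400<1/2$. Hence

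$$\tilde E(S,y)\le75|z|+2\cdot400^2\,\mathbb E\big[\tilde E(S',T')\big].$$

The survivors contain no close pair and satisfy the load bounds of Lemma 8. Moreover, $\tilde E(S')\le|S|$, $\tilde E(T')\le\Lambda|T'|$ and $\mathbb E|T'|\le|y|$. Applying Lemma 8 and taking expectations gives (9), which completes the proof of Lemma 4. □
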